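# An inverse-square law for the number of active points in state-constrained elliptic boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the active points of linear-quadratic Dirichlet control problems for the Laplace equation in a simply connected planar domain, with a pointwise state constraint on a compact set at distance of order $\delta$ from the boundary. The geometry and, near the boundary, the desired state are analytic. The switching function of the control-constrained limit problem $\delta=0$ is assumed to change sign and to have only simple zeros. If the active arcs of that problem have suitably weighted lengths $\ell_1,\dots,\ell_m$, we prove that there are $(\ell_1^2+\dots+\ell_m^2+o(1))/(16\delta^2)$ active points. We find their limit density and show that all but at most $m$ of them are strongly active and nondegenerate. Away from the midpoints of the arcs, we determine the exponential rate at which nondegeneracy is lost. The counting law also holds for semi-infinite problems with $M$ trigonometric controls, provided that $M\delta^2$ is sufficiently large.

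**Keywords:** elliptic optimal control problem, state constraints, active set, Lagrange multiplier, semi-infinite optimization

**AMS Subject Classification:** 49K20, 49N10, 90C34, 30E25

## 1. Introduction

In this paper, we determine at how many points a pointwise state constraint becomes active in a class of elliptic boundary control problems. The question comes from the work of Merino, Neitzel and Tröltzsch [1] on problems with $M$ control parameters and state constraints in a compact subdomain $K$. Their second-order error estimate requires finitely many active points, nondegenerate contact at each of them, and exactly $M$ strongly active constraints. The first two requirements also underlie the reduction methods of semi-infinite programming [2]. All three concern the unknown solution. Apart from the upper bound $M$ for the strongly active constraints [1, Lemma 3.20], little is known about the number of active points or about the strength of the contact.

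A boundary control cannot easily influence the state in $K$ on scales below the distance $\delta$ between $K$ and the boundary. One might therefore expect a number of active points of order $1/\delta$. We show that the order is $1/\delta^2$. Our setting is Dirichlet control of the Laplace equation in two dimensions, with analytic data and a transversality condition on the limit problem $\delta=0$, see Assumptions 2.1 and 2.2. The limit problem has a control constraint that is active on arcs of lengths $\ell_1,\dots,\ell_m$. For $\delta>0$, these arcs break up into

$$
\frac{\ell_1^2+\dots+\ell_m^2+o(1)}{16\,\delta^2}
$$

points. Their density is asymptotically $\rho/(4\delta^2)$, where $\rho$ is the distance to the nearer end of the arc. Between them, the state moves away from its bound by only $\exp(-(\pi\rho+o(1))/\delta)$. The desired state, the bound and the regularization parameter enter these laws only through the arcs.

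Let us relate this to earlier work. Multipliers of state constraints are measures [3], and their structure for distributed controls is studied in [4, 5]. For boundary control with interior state constraints, regularity results and error estimates are found in [6, 7]. We are not aware of an earlier asymptotic count of active points for an elliptic control problem.

The closest analogue known to us arises in information theory. Smith [8] used analyticity to show that the optimal input of a Gaussian channel with amplitude bound $A$ is discrete, and its atoms were bounded in [9] by counting complex zeros. Abbott and Machta [10] derived the order $A^{4/3}$ heuristically from a differential equation for the density of atoms. A lower bound of this order is proved in [11]; see also the recent preprints [12, 13] on the asymptotics. The idea of seeking an equation for the density is taken from [10], but the law here is different, and we obtain it from the argument principle. The slack of the constraint continues to a function with a double zero at each strongly active point and a pair of poles next to it. This pattern is a second difference, which determines the second derivative of the density. The continuation follows Lewy's reflection method [14]. The tracking term adds logarithmic branch points, which we remove by the classical Plemelj construction [15].

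Section 2 contains the setting. In Section 3, we continue the state, prove the counting law, and then refine it to obtain the exponential rates. Section 4 treats finitely many controls, and Section 5 gives an example.

## 2. Problem setting and analysis

We identify $\mathbb R^2$ with $\mathbb C$ and consider

$$
(P_\delta)\qquad
\begin{cases}
\displaystyle\min_{u\in L^2(\Gamma)} J(u)=\frac12\int_\Omega (y-y_d)^2\,dx+\frac\kappa2\int_\Gamma u^2\,ds\\[2mm]
\text{subject to}\quad -\Delta y=0\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma,\qquad y\le b\ \text{ in }K_\delta .
\end{cases}
$$

**Assumption 2.1.** The bounded domain $\Omega$ is enclosed by a regular analytic Jordan curve $\Gamma$ with outer unit normal $\mathbf n$. For a fixed positive analytic function $\theta$ on $\Gamma$ and small $\delta>0$, the compact set $K_\delta$ is enclosed by

$$
\Gamma_\delta=\{s_\delta: s\in\Gamma\},\qquad s_\delta:=s-\delta\,\theta(s)\,\mathbf n(s).
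$$

Moreover, $\kappa>0$, $b\in\mathbb R$, and $y_d\in L^2(\Omega)$ agrees near $\Gamma$ with a function that is real analytic in a neighborhood of $\Gamma$.

For $\theta=1$, the set $K_\delta$ consists of the points of $\Omega$ at distance at least $\delta$ from $\Gamma$.

Let $S:L^2(\Gamma)\to L^2(\Omega)$ denote harmonic extension. Then $S^*v=-\partial_{\mathbf n}p$, where $-\Delta p=v$ and $p|_\Gamma=0$. We use two standard regularity facts: $S^*S$ maps $H^k(\Gamma)$ boundedly to $H^{k+1}(\Gamma)$ for $k\ge0$ [16], and $S^*y_d$ is analytic on $\Gamma$ [17].

In the limit problem $(P_0)$, the state constraint is replaced by $u\le b$ on $\Gamma$. Its solution $u_0$ is characterized by

$$
u_0=b+\min(0,\psi_0),\qquad \psi_0:=\kappa^{-1}S^*(y_d-Su_0)-b. \tag{2.1}
$$

It follows that $u_0\in H^1(\Gamma)$, and hence the switching function $\psi_0$ belongs to $H^2(\Gamma)\subset C^1(\Gamma)$.

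**Assumption 2.2.** The function $\psi_0$ changes sign, and all its zeros are simple.

Thus $\{\psi_0\ge0\}$ consists of $m\ge1$ disjoint closed arcs $I_1,\dots,I_m$. Lengths, distances and midpoints on $\Gamma$ will refer to the line element $d\ell=ds/\theta(s)$. We write $L$ for the length of $\Gamma$, $\ell_i$ for the length of $I_i$, and

$$
\rho(s):=\operatorname{dist}\big(s,\{\psi_0\le0\}\big).
$$

**Remark 1.** The sign change excludes the cases in which the control constraint is active nowhere or everywhere. Simplicity of the zeros holds for an open and dense set of $y_d\in H^{3/2}(\Omega)$, and hence for a dense set of polynomials. Indeed, $u_0\in L^2(\Gamma)$ depends continuously on $y_d$, and truncation is continuous in $H^1(\Gamma)$. By (2.1), $\psi_0\in H^2(\Gamma)$ depends continuously on $y_d$, which gives openness. For density, write (2.1) as

$$
\kappa\psi_0+S^*S\min(0,\psi_0)=S^*(y_d-b)-\kappa b .
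$$

Subtracting a small regular value from $\psi_0$ changes the left side slightly in $H^2(\Gamma)$. A small change of $y_d$ compensates for this, since $S^*:H^{3/2}(\Omega)\to H^2(\Gamma)$ is onto by the trace theorem.

Let $\bar u$ be the unique solution of $(P_\delta)$, let $\bar y=S\bar u$, and let $\mathcal A_\delta=\{x\in K_\delta:\bar y(x)=b\}$.

**Lemma 2.3.** *As $\delta\to0$, we have $\bar u\to u_0$ in $L^2(\Gamma)$. For small $\delta$, the set $\mathcal A_\delta$ is a finite subset of $\Gamma_\delta$, and there is a unique measure $\bar\mu\ge0$ on $\mathcal A_\delta$ with*

$$
\int_\Gamma\big(\kappa\bar u+S^*(\bar y-y_d)\big)v\,ds+\int Sv\,d\bar\mu=0\qquad\forall v\in L^2(\Gamma). \tag{2.2}
$$

*The mass of $\bar\mu$ is bounded independently of $\delta$, and $\bar u\in C^\infty(\Gamma)$.*

**Proof.** By the maximum principle, $u_0$ is feasible for $(P_\delta)$, so $J(\bar u)\le J(u_0)$. Every weak limit of $\bar u$ is feasible for $(P_0)$ and therefore equals $u_0$. The same inequality then gives convergence of the norms.

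For small $\delta$, we conclude that $\bar y\not\equiv b$. By the strong maximum principle, $\mathcal A_\delta\subset\Gamma_\delta$ and $\mathcal A_\delta\neq\Gamma_\delta$. Analyticity implies that $\mathcal A_\delta$ is finite.

Since $u\equiv b-1$ is a Slater point, a multiplier exists [18]. It is unique because harmonic polynomials interpolate arbitrary values on a finite set. Taking $v=1$ bounds its mass. Finally, the Poisson kernels of interior points are smooth, so (2.2) and the smoothing property of $S^*S$ give $\bar u\in C^\infty(\Gamma)$. □

An active point is *strongly active* if it is an atom of $\bar\mu$. It is *nondegenerate* if $\partial_\tau^2\bar y<0$ there, where $\partial_\tau^2$ is the second derivative along $\Gamma_\delta$ with respect to Euclidean arclength. For harmonic states, which have no interior maxima, this takes the place of the Hessian condition in [1, Assumption 3.11].

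## 3. Analytic continuation and the active set

From now on, Assumptions 2.1 and 2.2 hold and $\delta$ is sufficiently small. We write $z=x+it$ and

$$
Z_r=\{|t|<r\},\qquad f^*(z)=\overline{f(\bar z)},\qquad P_t(x)=\frac{t}{\pi(x^2+t^2)} .
$$

The Dirac measure at $x$ is $\boldsymbol\delta_x$. For $2\pi$-periodic functions, norms on horizontal lines and numbers of zeros refer to one period. The positive constants $c$ and $r$ do not depend on $\delta$, and $r$ may be decreased finitely many times.

### 3.1. Continuation of the state

Let $\gamma_0$ be a positively oriented $2\pi$-periodic parametrization of $\Gamma$ with $d\ell=(L/2\pi)\,dx$. It extends conformally to some $Z_r$. We first straighten $\Gamma$ and $\Gamma_\delta$ simultaneously.

**Lemma 3.1.** *There are numbers $a=a(\delta)$ with $a/\delta\to4\pi/L$ and periodic holomorphic maps $\gamma=\gamma_\delta$ on $Z_r$, injective modulo $2\pi$, such that $\gamma(\mathbb R)=\Gamma$, $\gamma(\mathbb R+ia/2)=\Gamma_\delta$, and $\gamma\to\gamma_0$ uniformly.*

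**Proof.** Put $\varepsilon=2\pi\delta/L$. In the chart $\gamma_0$, the curve $\Gamma_\delta$ is $\chi(\mathbb R)$, where

$$
\chi(z)=\gamma_0^{-1}\big(\gamma_0(z)+i\varepsilon\gamma_0'(z)\big)=z+i\varepsilon+O(\varepsilon^2)
$$

on a fixed strip. Reflection in $\mathbb R$ followed by reflection in $\chi(\mathbb R)$ is the holomorphic map $R=\chi\circ(\chi^*)^{-1}$, and $R(z)=z+2i\varepsilon+O(\varepsilon^2)$.

Uniformization of the ring between the two curves gives a number $a$ and a conformal map $\Phi$ of $\{0<t<a/2\}$ onto the region between $\mathbb R$ and $\chi(\mathbb R)$, with $\Phi(0)=0$ and $\Phi(z+2\pi)=\Phi(z)+2\pi$. Monotonicity of the conformal modulus yields $a=2\varepsilon+O(\varepsilon^2)$.

By Schwarz reflection, the identities $\Phi=\Phi^*$ and $\Phi(z+ia)=R(\Phi(z))$ continue $\Phi$ to a fixed strip. This takes $O(1/\varepsilon)$ steps, so $\operatorname{Im}(\Phi(z)-z)=O(\varepsilon)$ there. Hence $\Phi(z)-z$ and its derivative are $O(\varepsilon)$ on a smaller strip. Take $\gamma=\gamma_0\circ\Phi$. □

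Let $\gamma(x_j+ia/2)$, $j=1,\dots,N$, be the strongly active points, with masses $\mu_j>0$. Sums and products over $j\in\mathbb Z$ include all their $2\pi$-translates. Let $w=(\gamma'\gamma'^*)^{1/2}$ be the holomorphic extension of $|\gamma'|$ from $\mathbb R$. We define

$$
\nu_j=\frac{\mu_j}{\kappa w(x_j)},\qquad \nu=\sum_{j\in\mathbb Z}\nu_j\boldsymbol\delta_{x_j},\qquad C(z)=\frac1{4\pi i}\sum_{j=1}^N\nu_j\cot\frac{z-x_j}2,
$$

$$
U(z)=C(z-ia)+C^*(z+ia)=\frac a\pi\int_{\mathbb R}\frac{d\nu(\xi)}{(z-\xi)^2+a^2}.
$$

Our main object is the slack

$$
F(x):=b-\bar y\big(\gamma(x+ia/2)\big)\ge0,\qquad F(x_j)=F'(x_j)=0 .
$$

**Lemma 3.2.** *There is a periodic function $g=\omega C+g_1$ such that*

$$
F(z)=g(z-ia)+g^*(z+ia),\qquad b-\bar u(\gamma(z))=g(z-ia/2)+g^*(z+ia/2) \tag{3.1}
$$

*for real $z$. Here $\omega=1+O(a)$ is periodic and holomorphic in $Z_r$, and $g_1$ is holomorphic in $Z_r$ slit along the segments $x_j+i[0,r)$. For each $x_\circ\in\mathbb R$ and $|x-x_\circ|<1$,*

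$$
g_1(z)=h(z)+\sum_{|x_j-x_\circ|<2}\nu_jh_j(z)\log(z-x_j),\qquad h_j(x_j)=\frac{w(x_j)}{4\pi\kappa}, \tag{3.2}
$$

*where the logarithms are cut upwards, and $h,h_j$ are holomorphic and bounded by $c$ in the unslit rectangle. On every line with $-r<t\le-a/2$,*

$$
\|g\|_{L^2}\le c,\qquad \|g_1\|_{H^{k+1}}\le c\,(1+\|g\|_{H^k}),\quad k=0,1. \tag{3.3}
$$

**Proof.** Write $\bar y=2\operatorname{Re}\mathsf f$ with $\mathsf f$ holomorphic in $\Omega$, and let $\mathsf f_1'=\mathsf f$. We normalize by $\operatorname{Im}\mathsf f=0$ and $\mathsf f_1=0$ at a fixed point of $\Omega$. The functions $f=\mathsf f\circ\gamma$ and $f_1=\mathsf f_1\circ\gamma$ are smooth up to $\mathbb R$. Since harmonic conjugation is bounded in $L^2(\Gamma)$, they are bounded in $L^2$ on all lines $0\le t<r$.

Let $-\Delta p=\bar y+\bar\mu$ with $p|_\Gamma=0$. Then (2.2) reads $\kappa\bar u=S^*y_d+\partial_{\mathbf n}p$. Set

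$$
\Sigma(z)=\frac1{2\pi}\sum_{j=1}^N\mu_j\cot\frac{z-x_j-ia/2}{2},\qquad
H=4\partial_z(p\circ\gamma)+\gamma'\,\big(\overline{\gamma}f+\overline{f_1}\big)+\Sigma .
$$

The equation for $p$ gives $\partial_{\bar z}H=0$ for $0<t<r$. Let $v_d$ be the holomorphic extension of $(S^*y_d)\circ\gamma$. On $\mathbb R$ we have $4\partial_z(p\circ\gamma)=2iw(\kappa(f+f^*)-v_d)$, that is,

$$
2i\kappa wf^*+\gamma'f_1^*+\Sigma=H-2iw(\kappa f-v_d)-\gamma'\gamma^*f. \tag{3.4}
$$

The left side is holomorphic below $\mathbb R$ and the right side above, so together they define a holomorphic function in $Z_r$. It is bounded by $c$ on $|t|=r/2$, by interior estimates and the bound on the mass of $\bar\mu$. The maximum principle gives the same bound in between.

Now put

$$
g(z)=\frac b2-f^*(z+ia/2),\qquad G(z)=f_1^*(z+ia/2),\qquad\omega(z)=\frac{w(z)}{w(z+ia/2)},
$$

and let $\alpha(z),\beta(z)$ be the values of $\gamma'/(2i\kappa w)$ and $\gamma'^*$ at $z+ia/2$. Then (3.1) holds. The functions $(\Sigma/(2i\kappa w))(z+ia/2)$ and $\omega C$ have the same poles and residues, and both are bounded at a fixed distance from $\mathbb R$. Therefore (3.4) becomes

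$$
g=\omega C+\alpha G+\tilde h,\qquad G'=\beta\,(b/2-g),
$$

with $\tilde h$ holomorphic and bounded by $c$ in $Z_r$. This proves (3.3) for $g_1=\alpha G+\tilde h$.

Eliminating $g$ gives a linear differential equation, which continues $G$ to the slit strip. With $e(z)=\exp\int_{x_\circ}^z\alpha\beta$, it shows that

$$
(eG)'+\sum_{|x_j-x_\circ|<2}\frac{\nu_j\,(e\beta\omega)(x_j)}{2\pi i\,(z-x_j)}
$$

is holomorphic and bounded by $c$ for $|x-x_\circ|<1$. Integration from $x_\circ-ir/2$ yields (3.2), with $h_j(x_j)=-(\alpha\beta\omega)(x_j)/(2\pi i)=w(x_j)/(4\pi\kappa)$. □

We use (3.1) to continue $F$ to a fixed strip, slit vertically outwards from the points $x_j\pm ia$.

### 3.2. Intermediate estimates

#### 3.2.1. Estimates on the real axis

For real $x$, define $\psi(x):=U(x)-F(x)$. Then

$$
\psi(x_j)=U(x_j)>0,\qquad\psi'(x_j)=U'(x_j). \tag{3.5}
$$

We abbreviate $\Lambda=|\log a|$ and $\eta=a\Lambda^2$.

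**Lemma 3.3.** *We have $\psi\to\psi_0\circ\gamma_0$ in $C^1$. For $t\le-a$, we have $|C|\le c$ and $|C'|\le ca^{-1/2}$. Moreover,*

$$
\int\frac{d\nu(\xi)}{(x-\xi)^2+t^2}\le c\Big(\frac{|\psi(x)|}{t}+\Lambda\Big),\qquad x\in\mathbb R,\quad a\le t\le1. \tag{3.6}
$$

**Proof.** Let $\hat\nu_n,\hat\psi_n$ be the Fourier coefficients, and put $X^2=\sum_n n^2e^{-a|n|}|\hat\nu_n|^2$. For $t<0$, we have $C(z)=\hat\nu_0/2+\sum_{n\ge1}\hat\nu_{-n}e^{-inz}$. Since $F$ has minima at the $x_j$,

$$
0\le\frac1{2\pi}\sum_{j=1}^N\nu_jF''(x_j)=\sum_n n^2\hat\psi_n\overline{\hat\nu_n}-X^2 .
$$

We apply the Cauchy–Schwarz inequality and use $\psi(x)=-2\operatorname{Re}(g-C)(x-ia)$. This gives

$$
X^2\le\sum_n n^2e^{a|n|}|\hat\psi_n|^2\le c\sum_{t\in\{-a/2,\,-3a/2\}}\|(g-C)(\cdot+it)\|_{H^1}^2\le c\,(1+a^2X^2),
$$

where the last step uses $g-C=(\omega-1)C+g_1$ and (3.3). Hence $X\le c$.

The bounds for $C$ and $C'$ follow from the Fourier series, as does $\|C(\cdot-ia)\|_{H^2}\le c/a$. On the lines $t\le-a/2$, the function $g$ is now bounded in $H^1$, and so $g_1$ is bounded in $H^2$. Consequently, $\psi$ is bounded in $H^2$ and relatively compact in $C^1$.

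To identify the limit, note that $F\to b-u_0\circ\gamma_0$ in $L^2$, by (3.1), Lemma 2.3 and the $H^1$ bound for $g$. Passing to the limit in (2.2) with continuous $v$ shows that $\nu$ converges weakly to $((\psi_0+b-u_0)\circ\gamma_0)\,dx$. The same holds for $U=P_a*\nu$. Thus $\psi\to\psi_0\circ\gamma_0$.

Finally, (3.5) implies $\nu([x_j-a,x_j+a])\le2\pi a\psi(x_j)$. As $\psi$ is uniformly Lipschitz and bounded, a covering by intervals of length $a$ gives

$$
\nu([x-t,x+t])\le c\,t\min\big(|\psi(x)|+t,\,1\big),\qquad t\ge a .
$$

A dyadic summation yields (3.6). □

In particular, Assumption 2.2 implies

$$
|\psi|+|\psi'|\ge1/c\quad\text{on }\mathbb R. \tag{3.7}
$$

#### 3.2.2. Estimates along the slits

The essential point is that $F$ stays away from zero on the slits, even near the ends of the arcs. We set

$$
q_j:=\int\frac{a^3\,d\nu(\xi)}{((x_j-\xi)^2+a^2)^2}.
$$

**Lemma 3.4.** *We have $q_j\ge a^2$. The following estimates hold uniformly, including on both sides of the slits:*

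$$
F(x+i\eta)=-\big(\psi(x)+i\eta\psi'(x)\big)(1+o(1)), \tag{3.8}
$$

$$
|F(z)|\le c,\quad |F'(z)|\le ca^{-2}\qquad\text{for }5a/4\le t\le2\eta, \tag{3.9}
$$

$$
|F(x_j+it)|\ge\frac1c\Big(q_j+\frac{\nu_j}{t-a}\Big)\qquad\text{for }a<t\le2\eta. \tag{3.10}
$$

**Proof.** *Step 1: an expansion.* We claim that, for $a<t\le2\eta$,

$$
\frac{F(z)}{\omega(z-ia)}=U(z)-\psi(x)-it\psi'(x)+\mathcal L(z)+O\big(a^{1/4}(|\psi(x)|+a)\big), \tag{3.11}
$$

where $\operatorname{Re}\mathcal L\le0$, and $\mathcal L=0$ for $t\ge5a/4$. Consider

$$
W(z):=\frac{F(z)}{\omega(z-ia)}-U(z)=\frac{\big(\omega^*(z+ia)-\omega(z-ia)\big)C^*(z+ia)+g_1(z-ia)+g_1^*(z+ia)}{\omega(z-ia)} .
$$

On $\mathbb R$, Lemma 3.3 gives $F\le c(|\psi|+a\Lambda)$ and $|F'|\le ca^{-1/2}$. Hence $W(x)+itW'(x)$ equals $-\psi(x)-it\psi'(x)$ up to the error allowed in (3.11). It remains to estimate the Taylor remainder $W(z)-W(x)-itW'(x)$.

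The term containing $C^*$ has derivative $O(a^{1/2})$ and contributes $O(a^{1/2}\eta)$. For the other two terms, we use (3.2) with $x_\circ=x$. The function $h$ contributes $O(\eta^2)$. Put $D=|x-x_k|$. If $D\ge\eta$, the two logarithms belonging to $x_k$ contribute $O(\nu_k\eta^2/D^2)$ by Taylor's theorem. If $D<\eta$, their values at $x$ are $O(\Lambda)$, their derivatives at $x$ are $O(1/a)$, and

$$
\log(z+ia-x_k)=O(\Lambda),\qquad\log(z-ia-x_k)=O(\Lambda)-\log^+\frac{a}{4|z-ia-x_k|}.
$$

We therefore separate the term

$$
\mathcal L(z):=-\sum_k\nu_k\frac{h_k(z-ia)}{\omega(z-ia)}\log^+\frac{a}{4|z-ia-x_k|}.
$$

It has the stated properties because $h_k(x_k)\ge1/c$. In both cases, the remaining contribution of $x_k$ is $O(\nu_k\Lambda^2\eta^2/(D^2+\eta^2))$. By (3.6), these contributions sum to at most $c\Lambda^2(\eta|\psi(x)|+\eta^2\Lambda)$. This proves (3.11).

*Step 2: proof of (3.8) and (3.9).* For $t\ge5a/4$, estimate (3.6) gives $|U(z)|\le c(a|\psi(x)|/t+a\Lambda)$. Thus $|F|\le c$ by (3.11). The bound on $F'$ follows by differentiating the representation in Lemma 3.2. At $t=\eta$, we have $|U|\le c(|\psi|+\eta)/\Lambda$, whereas $|\psi+i\eta\psi'|\ge(|\psi|+\eta)/c$ by (3.7). This proves (3.8).

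*Step 3: a lower bound for $q_j$.* We show that

$$
q_j\ge\frac{\psi(x_j)+a}{c\Lambda^2}. \tag{3.12}
$$

Let now $D=|x_j-\xi|$. By (3.6), for fixed $A\ge1$ the part $D\ge Aa$ of the integral $U(x_j)=\psi(x_j)$ is at most $c_0(\psi(x_j)/A+a\Lambda)$, with $c_0\geq 1$ independent of $A$. Take $A=4c_0$. If $\psi(x_j)\ge Aa\Lambda$, then half of the integral comes from $D<Aa$, and so $\psi(x_j)\le cq_j$.

If $\psi(x_j)<Aa\Lambda$, then $|\psi'(x_j)|\ge1/c$ by (3.7). From (3.5) and the Cauchy–Schwarz inequality,

$$
a\le ca|U'(x_j)|\le c\int\frac{a^2\,d\nu}{(D^2+a^2)^{3/2}}\le c\,q_j^{1/2}\psi(x_j)^{1/2},
$$

so $q_j\ge a/(c\Lambda)$. In both cases (3.12) holds, and in particular $q_j\ge a^2$.

*Step 4: proof of (3.10).* A direct computation gives

$$
U(x_j)-\operatorname{Re}U(x_j+it)=\frac a\pi\int\frac{t^2\,(t^2-a^2+3D^2)\,d\nu}{(D^2+a^2)(D^2+(t-a)^2)(D^2+(t+a)^2)} .
$$

For $t>a$, the integrand is positive, and

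$$
t^2-a^2+3D^2\ge D^2+(t-a)^2,\qquad\frac{t^2}{D^2+(t+a)^2}\ge\frac{a^2}{4(D^2+a^2)} .
$$

Hence the right side is at least $q_j/(4\pi)$. The atom at $x_j$ alone shows that it is also at least $\nu_j/(2\pi(t-a))$. Now take real parts in (3.11) at $x=x_j$. We have $\psi(x_j)=U(x_j)$ and $\operatorname{Re}\mathcal L\le0$, and the error is $o(q_j)$ by (3.12). This yields (3.10). □

**Lemma 3.5.** *There is a periodic function $\Theta=\Theta^*$, holomorphic off the slits, such that $\tilde F=Fe^{-\Theta}$ is meromorphic in $Z_{2\eta}$. Its poles are exactly the points $x_j\pm ia$, and they are simple. Moreover,*

$$
|\Theta(z)|\le c\eta\Lambda\quad\text{if }|t|\le a/2\text{ or }t\in\{3a/2,\eta\},\qquad|\Theta(x_j+ia)|\le c(\Lambda+a^2N).
$$

**Proof.** Put $\lambda_j=\nu_j/q_j\le a$. If an interval $I$ of length $a$ contains $x_j$, then $q_j\ge\nu(I)/(4a)$. Hence

$$
\sum_{x_j\in I}\lambda_j\le4a. \tag{3.13}
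$$

By (3.2), the jump of $F$ across the upper slit at $x_j$ is $O(\nu_j)$, and so is the derivative of this jump. Let $R_j$ be the principal logarithm of the quotient of the left and right limits of $F$. By Lemma 3.4, it is well defined for $a<t\le2\eta$, and

$$
|R_j|\le c\min(\lambda_j,t-a),\qquad\text{and}\qquad |R_j'|\le c\lambda_ja^{-4}\quad\text{if }t\ge5a/4 .
$$

For fixed $a$, the function $R_j$ is Lipschitz up to $t=a$, since $F'/F^2$ remains bounded there. Define $\Theta=\Theta_++\Theta_+^*$, where

$$
\Theta_+(z)=\frac1{4\pi i}\sum_{j=1}^N\int_{x_j+ia}^{x_j+2i\eta}R_j(\zeta)\cot\frac{\zeta-z}2\,d\zeta .
$$

By the Plemelj formula [15], the left and right limits of $\Theta_+$ differ by $R_j$. Since $R_j$ vanishes at the lower endpoint, $\Theta_+$ is continuous there. Thus $\tilde F$ has no jumps, and $|\tilde F|$ is comparable to $|z-x_j\mp ia|^{-1}$ near $x_j\pm ia$. This proves the assertions on $\tilde F$.

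Let $z$ be as in the first estimate, and let $D$ be the distance from $x$ to $x_k$ modulo $2\pi$. If $D\ge\eta$, the slits at $x_k$ contribute at most $c\lambda_k\eta/D$. If $D<\eta$, they contribute at most $c\lambda_k\Lambda$. To see this, use the bound on $R_k$ where $|\operatorname{Im}\zeta-t|\ge a^4$. On the remaining segment, subtract the value of $R_k$ at its center and use the bound on $R_k'$; the integral of the kernel over this symmetric segment is bounded. Summation with (3.13) gives $c\eta\Lambda$.

At $z=x_j+ia$, the slits at $x_k$ contribute at most

$$
c\int_0^{2\eta}\frac{\min(\lambda_k,t)}{t}\,dt\le c\lambda_k|\log\lambda_k|\le c(\lambda_k\Lambda+a^2).
$$

Another application of (3.13) completes the proof. □

### 3.3. The number of active points

By Lemma 3.3, $\psi$ has exactly $2m$ zeros $\xi_1,\dots,\xi_{2m}$, which converge to the parameters $\xi_l^0$ of the ends of the arcs. We introduce

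$$
T(z)=\pm\prod_{l=1}^{2m}\sin\frac{z-\xi_l}2,\qquad
B(z)=\prod_{j=1}^N\frac{\cosh a-\cos(z-x_j)}{1-\cos(z-x_j)}=\prod_{j\in\mathbb Z}\Big(1+\frac{a^2}{(z-x_j)^2}\Big),
$$

with the sign chosen so that $-\psi/T>0$ on $\mathbb R$.

**Lemma 3.6.** *There are $z_1,\dots,z_m\in Z_\eta$ and a periodic function $E=E^*$, holomorphic on $\overline{Z_\eta}$, such that*

$$
F=e^{E+\Theta}\,\frac QB,\qquad Q(z)=\prod_{k=1}^m\sin\frac{z-z_k}2\,\sin\frac{z-\bar z_k}2 . \tag{3.14}
$$

*We have $\|E\|_{L^2}\le c$ on all lines $|t|\le\eta$, and $|E|\le c\eta^{-1/2}$ in $Z_{\eta/2}$. For each fixed $n\ge1$,*

$$
b_n:=(2\cosh na-2)\sum_{j=1}^Ne^{-inx_j}+\sum_{l=1}^{2m}e^{-in\xi_l}-\sum_{k=1}^m\big(e^{-inz_k}+e^{-in\bar z_k}\big)\to0. \tag{3.15}
$$

**Proof.** By the $C^1$ convergence of $\psi$, the quotient $-\psi/T$ converges uniformly to $e^v$ for some real continuous periodic function $v$. The functions $\psi'-(\psi/T)T'$ are equicontinuous and vanish at the $\xi_l$. Since $|T+i\eta T'|\ge(|T|+\eta)/c$, it follows that

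$$
\frac{\psi+i\eta\psi'}{T+i\eta T'}-\frac\psi T=\frac{i\eta\,(\psi'-(\psi/T)T')}{T+i\eta T'}\to0
$$

uniformly. Together with (3.8) and Lemma 3.5, this gives

$$
(\tilde F/T)(x+i\eta)=e^{v_a(x)},\qquad v_a\to v\ \text{ uniformly}, \tag{3.16}
$$

with continuous periodic functions $v_a$.

Thus $\tilde F/T$ has winding number zero on both lines $t=\pm\eta$. By the argument principle, $\tilde F$ has exactly $2N+2m$ zeros in $Z_\eta$. We remove a double zero at each $x_j$. Because $\tilde F\ge0$ on $\mathbb R$, the remaining zeros can be listed as $z_k,\bar z_k$, $k=1,\dots,m$. The function $\tilde FB/Q$ is holomorphic and zero-free on $\overline{Z_\eta}$ and positive on $\mathbb R$. Its logarithm is $E$.

For $t\ge\eta$, expanding each factor in powers of $e^{iz}$ gives

$$
\log\frac{TB}Q=b_0-\sum_{n\ge1}\frac{b_n}ne^{inz},\qquad\operatorname{Re}b_0=0 .
$$

Write $E=\sum E_ne^{inz}$, so that $E_{-n}=\overline{E_n}$. On $t=\eta$ we have $E=v_a+\log(TB/Q)$. Comparing the coefficients with indices $0$, $-n$ and $n$, we obtain

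$$
E_0=\operatorname{Re}\hat v_a(0),\qquad E_n=e^{-n\eta}\,\overline{\hat v_a(-n)},\qquad\frac{b_n}ne^{-n\eta}=\hat v_a(n)-e^{-2n\eta}\,\overline{\hat v_a(-n)}
$$

for $n\ge1$. The first two identities give the bounds for $E$. The last one gives (3.15), since $v$ is real. □

**Theorem 3.7.** *Let Assumptions 2.1 and 2.2 be satisfied. Then, for every $\varphi\in C(\bar\Omega)$,*

$$
\lim_{\delta\to0}\ \delta^2\sum_{x\in\mathcal A_\delta}\varphi(x)=\frac14\int_\Gamma\varphi\,\rho\,d\ell. \tag{3.17}
$$

*In particular,*

$$
\lim_{\delta\to0}\ \delta^2\,\#\mathcal A_\delta=\frac1{16}\sum_{i=1}^m\ell_i^2 .
$$

*For small $\delta$, all active points are strongly active and nondegenerate, with at most $m$ exceptions. Any exceptional points approach the midpoints of the arcs $I_i$.*

**Proof.** Let $\sigma_a=a^2\sum_j\boldsymbol\delta_{x_j}$, regarded as a measure on $\mathbb R/2\pi\mathbb Z$. By (3.15), each of its Fourier coefficients with nonzero index is bounded as $a\to0$. Its mass is bounded as well. Otherwise, a subsequence of the normalized measures would converge to the uniform distribution. This is impossible, because $\sigma_a$ is supported in $\{\psi>0\}$, which omits a fixed interval.

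Pass to a subsequence such that $\sigma_a\to\sigma$ weakly and $z_k\to z_k^0\in\mathbb R$. Then (3.15) states that

$$
\sigma''=\sum_{l=1}^{2m}\boldsymbol\delta_{\xi_l^0}-2\sum_{k=1}^m\boldsymbol\delta_{z_k^0}
$$

in the sense of distributions. Moreover, $\sigma$ is supported in the disjoint intervals $\gamma_0^{-1}(I_i)$.

Test this equation with functions that equal $1$ or $x$ near one of these intervals and vanish near the others. The first test shows that the interval contains exactly one $z_k^0$. The second shows that this point is its midpoint. Therefore $\sigma$ has the density

$$
\sigma(x)=\operatorname{dist}\big(x,\{\psi_0\circ\gamma_0\le0\}\big)=\frac{2\pi}L\,\rho(\gamma_0(x)), \tag{3.18}
$$

and the whole family converges.

By (3.14), an active point that is degenerate or not strongly active corresponds to a real $z_k$. This proves the last assertions and gives $N\le\#\mathcal A_\delta\le N+m$. Finally, (3.17) follows from (3.18), since $dx=(2\pi/L)\,d\ell$ and $a/\delta\to4\pi/L$. □

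### 3.4. Exponential rates

We first show that the density (3.18) is already attained on intervals of length comparable to $a$.

**Lemma 3.8.** *We have $P_{2a}*\sigma_a\to\sigma$ uniformly. If $x^a\to x^0$, the measures*

$$
\tau_a=a\sum_{j\in\mathbb Z}\boldsymbol\delta_{(x_j-x^a)/a}
$$

*have mass at most $c$ on every unit interval and converge vaguely to $\sigma(x^0)$ times Lebesgue measure.*

**Proof.** For $t>a$, the expansion of $\log B$ and the inequality $2\cosh na-2\ge n^2a^2$ give

$$
\sum_{n\ge1}n^2|\hat\sigma_a(n)|^2e^{-2nt}\le c\,\big\|\log|B(\cdot+it)|\big\|_{L^2}^2 . \tag{3.19}
$$

We use $\log|B|=\operatorname{Re}E+\log|Q|-\log|\tilde F|$. The functions $\log|Q|$ and $\log|T|$ are bounded in $L^2$ on all lines $|t|\le\eta$. By (3.16), the norm in (3.19) is therefore at most $c$ for $t=\eta$. By (3.9) and Lemma 3.5, the negative part of $\log|B|$ on $t=3a/2$ is also bounded in $L^2$. Let $Y$ be its Poisson extension to $t>3a/2$.

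The harmonic function $\log|B|+Y$ is nonnegative in this half-plane. By Harnack's inequality, its value at $x+2ia$ is at most $2\eta/a$ times its value at $x+i\eta$. Hence the norm in (3.19) is at most $c\Lambda^2$ for $t=2a$. Splitting the following sum at $n=1/\eta$, we find

$$
\sum_{n>n_0}|\hat\sigma_a(n)|e^{-2na}\le cn_0^{-1/2}+c\eta^{1/2}\Lambda^2 .
$$

Since each Fourier coefficient converges, $P_{2a}*\sigma_a\to\sigma$ uniformly.

The identity $(P_2*\tau_a)(\xi)=(P_{2a}*\sigma_a)(x^a+a\xi)$ gives the mass bound. It also shows that every vague limit $\tau$ satisfies $P_2*\tau\equiv\sigma(x^0)$. The harmonic function $P_t*\tau$ thus equals $\sigma(x^0)$ for $t\ge2$, and hence for all $t>0$. Letting $t\to0$ identifies $\tau$. □

**Theorem 3.9.** *Let Assumptions 2.1 and 2.2 be satisfied. Then, uniformly in $s\in\Gamma$,*

$$
\max_{x\in\Gamma_\delta,\ |x-s_\delta|\le\delta}\big(b-\bar y(x)\big)=\exp\Big(-\frac{\pi\rho(s)+o(1)}\delta\Big). \tag{3.20}
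$$

*Uniformly over the active points $s_\delta$ with $s$ outside any fixed neighborhood of the midpoints of the arcs,*

$$
-\partial_\tau^2\bar y(s_\delta)=\exp\Big(-\frac{\pi\rho(s)+o(1)}\delta\Big),\qquad\bar\mu(\{s_\delta\})=\exp\Big(\frac{o(1)}\delta\Big). \tag{3.21}
$$

**Proof.** By compactness, it suffices to consider sequences $x^a\to x^0$. We use

$$
\int_{\mathbb R}\log(1+\xi^{-2})\,d\xi=\int_{\mathbb R}\log\frac{\xi^2+4}{\xi^2+1}\,d\xi=2\pi .
$$

By Lemmas 3.5 and 3.6 and the bound $a^2N\le c$, we have $E+\Theta=o(1/a)$ on $\mathbb R$ and at the poles. For real $\xi$, formula (3.14) therefore gives

$$
a\log F(x^a+a\xi)=o(1)+a\log Q(x^a+a\xi)-\int\log\big(1+(\xi-\xi')^{-2}\big)\,d\tau_a(\xi').
$$

Lemma 3.8 and lower semicontinuity imply $\limsup a\log F(x^a)\le-2\pi\sigma(x^0)$. Next, average the identity over $\xi$ in any fixed interval. The averaged kernel is continuous and decays quadratically, and the average of $\log Q$ is $O(\Lambda)$. Hence the average of the left side converges to $-2\pi\sigma(x^0)$. In view of (3.18) and $a/\delta\to4\pi/L$, these two facts prove (3.20).

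Now let $x^a=x_j$ and suppose that $x^0$ is not a midpoint. Then $|Q|$ is bounded away from zero near $x^0$. Write $D_k=x_j-x_k$ for $k\in\mathbb Z$. We compare leading coefficients in (3.14) at the zero $x_j$ and at the point $x_j+ia$, where $(z-x_j-ia)F(z)\to\omega(x_j)\nu_j/(2\pi i)$. This yields

$$
F''(x_j)=e^{o(1/a)}\prod_{k\ne j}\frac{D_k^2}{D_k^2+a^2},\qquad
\nu_j^2=e^{o(1/a)}\prod_{k\ne j}\frac{(D_k^2+a^2)^2}{D_k^2\,(D_k^2+4a^2)} .
$$

In the product of these expressions, the singular factors $D_k^2$ cancel. By Lemma 3.8,

$$
a\log F''(x_j)+2a\log\nu_j\to-2\pi\sigma(x^0).
$$

The first term has upper limit at most $-2\pi\sigma(x^0)$, again by lower semicontinuity. The second has upper limit at most $0$, because $\nu_j\le c$. Both must therefore converge to these values, which proves (3.21). □

## 4. Problems with finitely many controls

Let $e_1,e_2,\dots$ be the real trigonometric orthonormal basis of $L^2(\Gamma)$ with respect to Euclidean arclength, ordered by frequency, so that $e_1$ is constant. We consider

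$$
(P_\delta^M)\qquad
\begin{cases}
\displaystyle\min_{u\in\mathbb R^M}\ \frac12\Big\|\sum_{i=1}^Mu_iSe_i-y_d\Big\|_{L^2(\Omega)}^2+\frac\kappa2|u|^2\\[2mm]
\displaystyle\text{subject to}\quad\sum_{i=1}^Mu_i(Se_i)(x)\le b\quad\forall x\in K_\delta .
\end{cases}
$$

This is the semi-infinite Dirichlet problem of [1, Section 4], posed in our domain for the Laplacian and without control bounds. We identify $u$ with $\sum u_ie_i$ and denote the solution by $\bar u^M$. Multipliers $\bar\mu^M$ exist, satisfy the analogue of (2.2) for $v\in\operatorname{span}(e_1,\dots,e_M)$, and have uniformly bounded mass. We do not require them to be unique.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 be satisfied. There is a constant $c_*$ such that, if $\delta\to0$ and $M=M(\delta)\ge c_*\delta^{-2}$, then (3.17) holds with $\mathcal A_\delta$ replaced by the active set of $(P_\delta^M)$. It also holds for the support of any multiplier $\bar\mu^M$.*

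**Proof.** *Step 1: approximation.* Let $\Pi$ be the orthogonal projection onto the control space. If $v\circ\gamma$ is holomorphic in $Z_{a/4}$, then $v$, as a function of arclength, is holomorphic in a strip of width $a/c$. The decay of its Fourier coefficients gives a constant $c_1>0$ such that

$$
\|v-\Pi v\|_{L^\infty(\Gamma)}\le ca^{-1}\varepsilon^3\sup_{Z_{a/4}}|v\circ\gamma|,\qquad\varepsilon:=e^{-c_1Ma}. \tag{4.1}
$$

By choosing $c_*$ large, we can achieve $\varepsilon\le e^{-A/a}$ for any prescribed $A$.

Lemma 3.2 shows that $|\bar u\circ\gamma|\le c/a$ in $Z_{a/4}$ and $|F|\le c/a$ in $Z_{3a/4}$. The control $\Pi\bar u-\|\bar u-\Pi\bar u\|_{L^\infty}$ lies below $\bar u$, so it is feasible for $(P_\delta^M)$. By quadratic growth for $(P_\delta)$,

$$
\frac\kappa2\|\bar u^M-\bar u\|_{L^2(\Gamma)}^2\le J(\bar u^M)-J(\bar u)\le ca^{-2}\varepsilon^3. \tag{4.2}
$$

Let $F^M$ be the slack of $\bar u^M$. Both slacks have the form $b-f(z+ia/2)-f^*(z-ia/2)$, with $f$ as in the proof of Lemma 3.2. Hence, for $|t|\le a/4$,

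$$
|F^M-F|\le ca^{-1/2}\|\bar u^M-\bar u\|_{L^2(\Gamma)}\le\varepsilon .
$$

*Step 2: upper bound.* Choose $t_*\in[a/8,a/4]$ at distance at least $a/c$ from all $|\operatorname{Im}z_k|$. On $|t|=t_*$, the mass bound of Lemma 3.8 gives $\log|B|\le c/a$, and (3.14) gives $|F|\ge e^{-c/a}$. For large $c_*$, Rouché's theorem shows that $F^M$ has at most $2N+2m$ zeros in $Z_{t_*}$. In particular, $S\bar u^M\not\equiv b$, so all active points lie on $\Gamma_\delta$. Each is a zero of order at least two. There are thus at most $N+m$ of them.

*Step 3: comparison of the multipliers.* We regard both multipliers as measures in the parameter $x$. Let $\varphi$ be periodic, holomorphic and bounded in $Z_{3a/4}$, and real on $\mathbb R$. Solving the Dirichlet problem in $K_\delta$ gives a holomorphic function whose pullback $f_\varphi$ satisfies $2\operatorname{Re}f_\varphi(x+ia/2)=\varphi(x)$. Since the curves $\Gamma_\delta$ are uniformly smooth, it can be chosen bounded by $c\|\varphi\|_{C^1(\mathbb R)}\le ca^{-1}\sup|\varphi|$. The identity

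$$
f_\varphi(z+ia/2)=\varphi(z)-f_\varphi^*(z-ia/2)
$$

continues $f_\varphi$ down to $t>-a/4$. The control $v$ defined by $v\circ\gamma=f_\varphi+f_\varphi^*$ therefore satisfies (4.1), and its state equals $\varphi$ on $\Gamma_\delta$. Testing both optimality conditions with $\Pi v$, we obtain

$$
\Big|\int\varphi\,d(\bar\mu^M-\bar\mu)\Big|\le c\|\bar u^M-\bar u\|_{L^2}\|v\|_{L^2}+c\|v-\Pi v\|_{L^\infty}\le ca^{-2}\varepsilon^{3/2}\sup_{Z_{3a/4}}|\varphi| .
$$

We apply this to $F$ and to $\varphi_j(z)=F(z)/\sin^2\frac{z-x_j}2$, which is bounded by $ca^{-3}$ by the maximum principle. The result is

$$
\int F\,d\bar\mu^M\le\varepsilon,\qquad\int\varphi_j\,d\bar\mu^M\ge2\mu_jF''(x_j)-\varepsilon. \tag{4.3}
$$

*Step 4: lower bound.* Put $c_2=2\pi\max\sigma+1$, and take $c_*$ so large that $\varepsilon\le e^{-8c_2/a}$. Fix a neighborhood of the midpoints, and let $x_j$ lie outside it. For small $\delta$, Theorem 3.9 shows that both $F''(x_j)$ and $\mu_jF''(x_j)$ are at least $e^{-c_2/a}$.

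If $\bar\mu^M$ had no atom within distance $\varepsilon^{1/4}$ of $x_j$, the first inequality in (4.3) would give $\int\varphi_j\,d\bar\mu^M\le c\varepsilon^{1/2}$. This contradicts the second. Furthermore, $|F'''|\le ca^{-4}$ on $\mathbb R$, so every other real zero of $F$ is at distance at least $a^4e^{-c_2/a}/c>2\varepsilon^{1/4}$ from $x_j$. Different points $x_j$ thus produce different atoms of $\bar\mu^M$.

The neighborhood was arbitrary. Hence every weak limit of $a^2$ times the counting measure of $\operatorname{supp}\bar\mu^M$, or of the active set, dominates $\sigma\,dx$. By Step 2, its mass is at most that of $\sigma\,dx$. The two measures coincide. □

**Remark 2.** The order $\delta^{-2}$ of the threshold cannot be lowered for the statement on multipliers, since by Carathéodory's theorem some multiplier has at most $M$ atoms. Above the threshold, further controls do not change the number of active points to leading order. In particular, if we take $c_*>\sum\ell_i^2/16$, then the equality between the numbers of controls and of strongly active constraints required in [1, Assumption 3.22] fails for all small $\delta$ and all $M\ge c_*\delta^{-2}$. We do not determine the count below this threshold.

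## 5. An example

Let $\Omega$ be the unit disc, and take $\theta=1$, $b=0$ and $y_d(x)=4\kappa x_1$. In terms of the polar angle $s$, we have $S^*y_d=\kappa\cos s$. For large $\kappa$, equation (2.1) bounds $u_0$ first in $L^2(\Gamma)$ and then in $H^1(\Gamma)$, uniformly in $\kappa$. Hence $\psi_0=\cos s+O(1/\kappa)$ in $C^1(\Gamma)$, and Assumption 2.2 holds with $m=1$ and $\ell_1=\pi+O(1/\kappa)$.

For fixed large $\kappa$, the constraint on the disc of radius $1-\delta$ is therefore active at $(\ell_1^2+o(1))/(16\delta^2)$ points, all but at most one of which are strongly active and nondegenerate. Near the middle of the arc, the slack is at most $\exp(-(\pi\ell_1+o(1))/(2\delta))$. By (3.21), any nondegeneracy constant valid at all active points obeys the same upper bound.

For $\ell_1=\pi$ and $\delta=0.1$, the leading terms correspond to about $62$ active points and a slack of about $4\cdot10^{-22}$. These values only illustrate the asymptotic formulas and are not bounds for this $\delta$. They indicate that a finite active set can be indistinguishable from an arc in double precision.

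## References

[1] P. Merino, I. Neitzel, and F. Tröltzsch, *On linear-quadratic elliptic control problems of semi-infinite type*, Appl. Anal. 90 (2011), pp. 1047–1074.

[2] R. Hettich and K.O. Kortanek, *Semi-infinite programming: theory, methods, and applications*, SIAM Rev. 35 (1993), pp. 380–429.

[3] E. Casas, *Control of an elliptic problem with pointwise state constraints*, SIAM J. Control Optim. 24 (1986), pp. 1309–1318.

[4] M. Bergounioux and K. Kunisch, *On the structure of Lagrange multipliers for state-constrained optimal control problems*, Systems Control Lett. 48 (2003), pp. 169–176.

[5] E. Casas, M. Mateos, and B. Vexler, *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var. 20 (2014), pp. 803–822.

[6] K. Krumbiegel, C. Meyer, and A. Rösch, *A priori error analysis for linear quadratic elliptic Neumann boundary control problems with control and state constraints*, SIAM J. Control Optim. 48 (2010), pp. 5108–5142.

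[7] M. Mateos and I. Neitzel, *Dirichlet control of elliptic state constrained problems*, Comput. Optim. Appl. 63 (2016), pp. 825–853.

[8] J.G. Smith, *The information capacity of amplitude- and variance-constrained scalar Gaussian channels*, Inform. Control 18 (1971), pp. 203–219.

[9] A. Dytso, S. Yagli, H.V. Poor, and S. Shamai, *The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points*, IEEE Trans. Inform. Theory 66 (2020), pp. 2006–2022.

[10] M.C. Abbott and B.B. Machta, *A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit*, J. Stat. Phys. 176 (2019), pp. 214–227.

[11] I M.T.H. Firdaus, L. Barletta, and A. Dytso, *An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel*, arXiv:2612.01667 (2026).

[12] *Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel*, arXiv:2612.08808 (2026).

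[13] *Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow*, arXiv:2612.10235 (2026).

[14] H. Lewy, *On the reflection laws of second order differential equations in two independent variables*, Bull. Amer. Math. Soc. 65 (1959), pp. 37–58.

[15] N.I. Muskhelishvili, *Singular Integral Equations*, Noordhoff, Groningen, 1953.

[16] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications I*, Springer, Berlin, 1972.

[17] C.B. Morrey and L. Nirenberg, *On the analyticity of the solutions of linear elliptic systems of partial differential equations*, Comm. Pure Appl. Math. 10 (1957), pp. 271–290.

[18] D.G. Luenberger, *Optimization by Vector Space Methods*, Wiley, New York, 1969.
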